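# A fundamental theorem of asset pricing for closed predictably convex families of gains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The duality theory of hedging and optimal investment under convex constraints rests on a hypothesis of Föllmer and Kramkov (1997): under some equivalent probability, a single increasing process dominates the drifts of all gains. We determine its economic content. On a finite horizon, we consider a predictably convex family of semimartingales that are locally bounded from below. The family contains zero and has a closure property in the semimartingale topology. It need not be a cone, nor be generated by finitely many assets. We prove that the hypothesis holds if and only if there is no unbounded profit with bounded risk (NUPBR) and no arbitrage that can be scaled without limit. NUPBR alone is equivalent to the same hypothesis with a strictly positive local martingale in place of the density process. Under NUPBR we also obtain the optional decomposition theorem, and the closedness of the set of claims attainable above a floor that is locally bounded from below.

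*MSC:* 91G10; 91G15; 60G44; 93E20

*Keywords:* Fundamental theorem of asset pricing; Convex and state constraints; Upper variation process; Scalable arbitrage; Optional decomposition

## 1. Introduction

Optimal investment under trading restrictions and a solvency requirement can be written as

$$\text{maximize } E[U(x+X_T-d_T)]\quad\text{over } X\in\mathcal X \text{ such that } x+X\ge d. \tag{1.1}$$

Here $x$ is the initial capital, $d$ is a floor process, $U$ is a concave objective and $\mathcal X$ is the family of discounted gains. Föllmer and Kramkov (1997) showed that the relevant property of $\mathcal X$ is predictable convexity, that is, stability under mixing with predictable weights. Mnif and Pham (2001) built on it a theory of (1.1) that covers convex constraints on amounts, labor income, large investors and reinsurance. Both papers start from the following hypothesis:

$$\begin{gathered}\text{there are } Q\sim P \text{ and a nondecreasing predictable process } A \text{ such that}\\ X-A \text{ is a local } Q\text{-supermartingale for every } X\in\mathcal X.\end{gathered} \tag{1.2}$$

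It is also used by Pham (2002), and Larsen and Žitković (2013) use a version of it to verify their compactness assumption.

In a frictionless market with locally bounded prices, (1.2) asks for a local martingale measure. The fundamental theorem of asset pricing then says exactly which trading opportunities it rules out. We know of no such justification of (1.2) in continuous time when $\mathcal X$ is not a cone. Absence of arbitrage is not the answer. An investor with labor income, or with limited access to a mispriced asset, has riskless profits, and (1.2) may still hold.

For cones, the theorem is due to Delbaen and Schachermayer (1994) and, in abstract form, to Kabanov (1997). See also Pulido (2014) for short-sale prohibitions and Cuchiero et al. (2016) for large markets. Karatzas and Kardaras (2007) characterize the weaker condition of no unbounded profit with bounded risk (NUPBR) by supermartingale deflators, under constraints on proportions. For finitely many unconstrained assets the deflator can be taken to be a local martingale (Kardaras, 2012; Takaoka and Schweizer, 2014; Kabanov et al., 2016). Chau and Rásonyi (2024) study hedging under a local no-free-lunch condition and polyhedral cone constraints. Kardaras (2013) treats abstract sets of nonnegative wealth processes that are stable under multiplicative rebalancing, and asks in his Remark 1.12 for an additive theory.

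Non-conic constraints on amounts have been studied in discrete time by Carassus et al. (2001), Evstigneev et al. (2004) and Pennanen (2011). We borrow the idea of scalable arbitrage from the last paper. Arai (2017) proves a non-conic theorem of Kreps–Yan type, in which a weak closure is part of the hypothesis.

In this paper we prove the fundamental theorem in the framework of (1.1). The horizon is finite. The family $\mathcal X$ contains zero, is predictably convex and is closed in the sense of Section 2, and its elements are locally bounded from below. Theorem 5.1 gives three equivalences.

1. NUPBR holds if and only if (1.2) holds with a strictly positive local martingale in place of the density process of $Q$.
2. Hypothesis (1.2) holds if and only if NUPBR holds and no arbitrage can be scaled without limit. After a change of benchmark strategy, $A$ can then be made bounded, as Mnif and Pham require.
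3. NUPBR and the absence of all arbitrage hold if and only if, for every nonzero bounded claim $f\ge0$, one can choose $Q$ and $A$ in (1.2) with $E^Q[A_T]<E^Q[f]$.

As consequences, NUPBR alone gives the optional decomposition theorem (Theorem 5.2). It also gives a solution to (1.1) when the problem is feasible, the floor is locally bounded from below and the usual uniform integrability condition holds (Theorem 4.1). We do not treat gains that fail to be locally bounded from below, so we prove no analogue of the $\sigma$-martingale refinement of Delbaen and Schachermayer (1998).

The known proofs scale strategies up or change the numéraire, and neither operation preserves $\mathcal X$. We use three other steps. First, we read the gains as returns, which turns an additive family into a multiplicative one and produces a supermartingale deflator. Second, we use this deflator to show that, locally, a hedging strategy needs only a bounded amount of extra credit. This allows separation in $L^\infty$ although arbitrage is present. Third, we show that the local pricing measures approximate any supermartingale measure of the cone of scalable gains, so that they can be pasted without loss of mass. The compactness argument in Section 4 adapts that of Delbaen and Schachermayer (1994), in the form given by Kabanov (1997) and Cuchiero and Teichmann (2015).

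Section 2 sets up the model and Section 3 gives examples. Section 4 deals with deflators, compactness and existence for (1.1). Section 5 states the fundamental theorem and the optional decomposition, which are proved in Section 6.

## 2. The model and the optimization problem

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$ satisfying the usual conditions, with $T<\infty$, $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. Processes other than integrands are adapted and càdlàg. We write $\zeta\cdot X$ for the stochastic integral, null at $0$, and $\mathcal E$ for the stochastic exponential.

A *localizing sequence* is a nondecreasing sequence of stopping times $\tau_k\le T$ with $P[\tau_k=T]\to1$; we set $\tau_0=0$. The word "local" refers to such sequences. Recall that predictable càdlàg processes are locally bounded. A *floor* is a process that is locally bounded from below.

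Let $\mathcal I$ be the set of nondecreasing processes null at $0$, and $\mathcal I_p$ the subset of predictable ones. We write $X\preceq X'$ if $X'-X\in\mathcal I$. The positive and negative variations of a finite variation process $B$ are denoted by $B^\uparrow$ and $B^\downarrow$.

The semimartingale topology is a complete metrizable vector topology. It is invariant under equivalent changes of probability, and products are continuous for it (Émery, 1979; Mémin, 1980). A set of semimartingales with a common initial value is bounded for this topology if and only if the variables $\sup_t|(\zeta\cdot X)_t|$, for $X$ in the set and $|\zeta|\le1$ predictable, are bounded in probability.

Throughout, $\mathcal X$ is a family of semimartingales, null at $0$ and locally bounded from below, with $0\in\mathcal X$. We make two standing assumptions.

**(PC)** If $X,X'\in\mathcal X$ and $\zeta$ is predictable with values in $[0,1]$, then $\zeta\cdot X+(1-\zeta)\cdot X'\in\mathcal X-\mathcal I$.

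**(CP′)** If a sequence in $\mathcal X$ lies above a common floor and converges to $X$ in the semimartingale topology, then $X\in\mathcal X-\mathcal I$.

The gains net of consumption, and the *scalable* ones among them, are

$$\mathcal S=\{X\in\mathcal X-\mathcal I:\ X\text{ is locally bounded from below}\},\qquad \mathcal S^\infty=\{X:\ \lambda X\in\mathcal S\text{ for all }\lambda>0\}.$$

Mixing as in (PC) preserves local boundedness from below, as one sees from the jumps. So $\mathcal S$ and the cone $\mathcal S^\infty$ are stable under such mixing, and in particular under stopping.

An *arbitrage* is a process $X$, bounded from below by a constant, with $X_T\ge0$ and $P[X_T>0]>0$. We consider three conditions.

**(NUPBR)** The set $\{X_T: X\in\mathcal X,\ X\ge-1\}$ is bounded in probability.

**(NSA)** There is no arbitrage in $\mathcal S^\infty$.

**(NA)** There is no arbitrage in $\mathcal X$.

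On the dual side, let $\mathscr P_{\rm loc}$ be the set of strictly positive local martingales $Z$, with $Z_0=1$, for which there is $A\in\mathcal I_p$ such that

$$Z(X-A)\ \text{ is a local supermartingale for every } X\in\mathcal X. \tag{2.1}$$

The smallest such $A$ for the order $\preceq$ is the *upper variation process* $A(Z)$; its existence is recalled in Lemma 6.1. We identify a probability $Q\sim P$ with its density process, and denote by $\mathscr P$ the set of martingales in $\mathscr P_{\rm loc}$. Thus (1.2) reads $\mathscr P\neq\emptyset$.

**Remark 2.1.** Conditions (NUPBR) and (NA) are clearly unchanged if $\mathcal X$ is replaced by $\mathcal S$. So is (2.1). Indeed, let $X-C\in\mathcal S$ with $X\in\mathcal X$ and $C\in\mathcal I$. After stopping, $Z$ defines a probability $Q$, the process $X-A$ is a $Q$-supermartingale, $A$ is bounded, and $C\le X+c$ for a constant $c$. Then $C$ is $Q$-integrable, and $X-C-A$ is a $Q$-supermartingale.

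**Remark 2.2.** Mnif and Pham (2001) start from a family $\tilde{\mathcal X}$ that satisfies (PC) and is closed in the semimartingale topology. They choose a benchmark $\tilde X^0\in\tilde{\mathcal X}$ and work with the differences $\tilde X-\tilde X^0$ that are locally bounded from below. These differences form a family $\mathcal X$ as above. Their hypothesis (H0) is that $A_T(Q)$ is bounded for some $Q\in\mathscr P$.

Finally, let $d$ be a floor. Let $U:[0,\infty)\times\Omega\to[-\infty,\infty)$ be measurable, and concave, nondecreasing and upper semicontinuous in its first argument. Problem (1.1) is

$$J(x)=\sup_{H\in\mathcal C_+(x)}E[U(H)], \tag{2.2}$$

where $\mathcal C_+(x)$ is the set of $H\in L^0_+$ such that $H\le x+X_T-d_T$ for some $X\in\mathcal X$ with $x+X\ge d$.

## 3. Examples

### 3.1. Constrained portfolios

Let $S$ be an $\mathbb R^m$-valued semimartingale, and let $K$ be a predictable process of closed convex sets containing $0$. Let $\mathcal X$ consist of the integrals $\theta\cdot S$, with $\theta_t\in K_t$, that are locally bounded from below. Then (PC) holds. By Czichowsky and Schweizer (2011), (CP′) holds when the projection of $K_t$ on the predictable range of $S$ is closed. This is the case if $K_t$ is compact or polyhedral. The reinsurance model of Mnif and Pham is of this type.

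If the sets $K_t$ are compact, (NSA) is automatic. Indeed, put $k_t=\max_{\theta\in K_t}|\theta|$ and let $V\in\mathcal S^\infty$. For each $n$ there is a $K$-valued $\theta^n$ with $V\preceq n^{-1}\theta^n\cdot S$. Integrating $1_{\{k\le j\}}$ and letting $n\to\infty$ shows that $1_{\{k\le j\}}\cdot V$ is nonincreasing. Letting $j\to\infty$, so is $V$.

### 3.2. Labor income and large investor models

Let the filtration be generated by an $m$-dimensional Brownian motion $W$. Let $h_t(\omega,\cdot):\mathbb R^m\to[-\infty,\infty)$ be concave and upper semicontinuous, with predictable hypograph and $h_t(0)\ge0$. Consider the Itô processes

$$\mathcal X=\Big\{\int z'\,dW+\int\beta\,dt:\ \beta_t\le h_t(z_t)\Big\}. \tag{3.1}$$

The function $h$ collects the risk premium, the income and the price impact, and equals $-\infty$ on forbidden positions. Compare Cuoco (1997) and Cuoco and Cvitanić (1998).

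Property (PC) is clear. For continuous semimartingales, convergence in the semimartingale topology implies convergence of both terms of the canonical decomposition (Mémin, 1980). So $(z^n,\beta^n)$ converges almost everywhere along a subsequence, and (CP′) follows.

Strictly positive local martingales starting from $1$ have the form $Z^\nu=\mathcal E(-\int\nu'dW)$. Put $h^*_t(\nu)=\sup_z\{h_t(z)-z'\nu\}\ge0$. By measurable selection, $Z^\nu\in\mathscr P_{\rm loc}$ if and only if $\int_0^Th^*_t(\nu_t)dt<\infty$ a.s. In that case $A(Z^\nu)=\int h^*(\nu)dt$. Moreover,

$$g_t:=\max_z\{h_t(z)-\tfrac12|z|^2\}=\min_\nu\{h_t^*(\nu)+\tfrac12|\nu|^2\},$$

and the two extrema are attained at the same point. Hence

$$\mathscr P_{\rm loc}\ne\emptyset\iff\int_0^Tg_t\,dt<\infty\ \text{ a.s.} \tag{3.2}$$

If $V\in\mathcal S^\infty$ has continuous martingale part $\int z'dW$, then the rest $B$ of $V$ satisfies $dB\le n^{-1}h(nz)\,dt$ for every $n$. Suppose that $h_t(z)/|z|\to-\infty$ as $|z|\to\infty$. Then $z=0$ and $V$ is nonincreasing, so (NSA) holds.

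### 3.3. A family that is not closed

Let $\Omega=\{1,2,\dots\}$, let $P$ charge every point, and let $\mathcal F_t$ be trivial for $t<T$. Every local martingale is then a martingale. Put $f_n=1$ on $\{1,\dots,n-1\}$ and $f_n=-1$ elsewhere. Consider the gains that vanish before $T$ and have terminal value $f=\sum\lambda_nf_n$, where the sum is finite and $\lambda_n\ge0$.

This family satisfies (PC). Since $\sup|f|=-\inf f$, it satisfies (NUPBR) and (NA). But it is a cone, and $E^Q[f_n]\to1$ for every probability $Q$. Hence $\mathscr P_{\rm loc}=\emptyset$, and assumption (CP′) cannot be dropped from Theorem 5.1.

## 4. Viability and existence

We use three standard facts.

**(F1)** If a sequence $(f_n)$ in $L^0_+$ has a convex hull that is bounded in probability, then some $f'_n\in{\rm conv}(f_n,f_{n+1},\dots)$ converge a.s. to a finite limit (Delbaen and Schachermayer, 1994, Lemma A1.1). We call these *forward convex combinations*.

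**(F2)** If a convex subset of $L^0_+$ is bounded in probability, there is a bounded $\xi>0$ such that $E[\xi f]$ is bounded over the set (Yan, 1980; Brannath and Schachermayer, 1999).

**(F3)** The nonnegative supermartingales with a given initial value form a bounded set for the semimartingale topology (Burkholder's inequality; see Cuchiero and Teichmann, 2015).

The first result does not use (CP′).

**Proposition 4.1.** *Assume (NUPBR). There is a supermartingale $Y$, with $Y_0=1$ and $\inf_tY_t>0$ a.s., such that $Y\mathcal E(X)$ is a supermartingale for every $X\in\mathcal S$ with $\Delta X>-1$. Moreover:*

(1) *If $X\in\mathcal S$ and $X\ge-a$ for a constant $a$, then $Y(1+a+X)$ is a supermartingale.*

(2) *For every floor $d$, the set $\{X\in\mathcal S:X\ge d\}$ is bounded for the semimartingale topology.*

**Proof.** Let $\mathcal R=\{X\in\mathcal S:\Delta X>-1\}$. For $X,X'\in\mathcal R$ and $\lambda\in[0,1]$,

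$$\lambda\mathcal E(X)+(1-\lambda)\mathcal E(X')=\mathcal E\big(\zeta\cdot X+(1-\zeta)\cdot X'\big),\qquad \zeta=\frac{\lambda\mathcal E(X)_-}{\lambda\mathcal E(X)_-+(1-\lambda)\mathcal E(X')_-}.$$

So the set $\{\mathcal E(X)_T:X\in\mathcal R\}$ is convex. Taking $X'=0$ and $\lambda=1/2$ gives $X''\in\mathcal R$ with $\mathcal E(X'')=(1+\mathcal E(X))/2$. By the exponential formula,

$$X''\ge\log\mathcal E(X'')=\log\frac{1+\mathcal E(X)}2\ge-1.$$

By (NUPBR), the convex set above is therefore bounded in probability. Let $\xi$ be given by (F2).

We now use a familiar dynamic programming construction (compare Žitković, 2002, and Imkeller and Perkowski, 2015). Set

$$\bar Y_t=\operatorname*{ess\,sup}_{X'\in\mathcal R}E\big[\xi\,\mathcal E(X')_T/\mathcal E(X')_t\,\big|\,\mathcal F_t\big].$$

The family on the right is directed upwards, because $\mathcal R$ is stable under switching at time $t$ on an event of $\mathcal F_t$. Fix $X\in\mathcal R$ and $s\le t$. Following $X$ up to $t$ and $X'$ afterwards, and using monotone convergence, we get

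$$E[\mathcal E(X)_t\bar Y_t\mid\mathcal F_s]\le\mathcal E(X)_s\bar Y_s.$$

Also $\bar Y_0<\infty$. Let $Y$ be the process of right limits of $\bar Y$ along the rationals, with $Y_T=\xi$. Then each $Y\mathcal E(X)$ is a càdlàg supermartingale. Since $Y_t\ge E[\xi\mid\mathcal F_t]$, we have $\inf_tY_t>0$. It remains to divide by $Y_0$.

(1) The process $\zeta=(1+a+X_-)^{-1}$ takes values in $(0,1]$. We have $\zeta\cdot X\in\mathcal R$ and $1+a+X=(1+a)\mathcal E(\zeta\cdot X)$.

(2) For a constant floor, apply (F3) to the supermartingales in (1) and multiply by the fixed semimartingale $1/Y$. The general case follows by stopping. □

The same argument covers constraints and drifts that depend on wealth.

**Corollary 4.1.** *Let $\mathcal V$ be a nonempty set of nonnegative semimartingales. Suppose that $\mathcal V$ contains every finite sum $V=x+\sum_i\zeta^i\cdot V^i$ such that $x\geq0$, $V^i\in\mathcal V$, the $\zeta^i\ge0$ are predictable, $\sum_i\zeta^i\le1$ and $V_-\ge\sum_i\zeta^iV^i_-$. Then the following are equivalent:*

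(a) *For each $x\ge0$, the set $\{V_T:V\in\mathcal V,\ V_0=x\}$ is bounded in probability.*

(b) *There is a strictly positive $Y$ such that $Y(1+V)$ is a supermartingale for every $V\in\mathcal V$.*

**Proof.** Clearly (b) implies (a). Conversely, the finite sums $X=\sum_i\zeta^i(1+V^i_-)^{-1}\cdot V^i$, with $\zeta^i\ge0$ and $\sum_i\zeta^i\le1$, satisfy (PC) and have jumps above $-1$. If $X\ge-1$, then $2+X\in\mathcal V$. So (a) gives (NUPBR) for this family. Apply Proposition 4.1 and note that $1+V=(1+V_0)\mathcal E((1+V_-)^{-1}\cdot V)$. □

The hypothesis holds, for instance, for the nonnegative processes $dV=\theta\,dS+\beta\,dt$ with $\beta\le h(V_-,\theta)$. Here $h$ is jointly concave, nondecreasing in wealth and possibly equal to $-\infty$, with $h(0,0)\ge0$. This includes margin requirements and a higher rate for borrowing.

Let $\mathbb D=\{jT2^{-n}:n\ge0,\ 0\le j\le2^n\}$. We also use the order $\preceq$ for families of random variables indexed by $\mathbb D$.

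**Proposition 4.2.** *Assume (NUPBR), and let $(X^n)$ be a sequence in $\mathcal S$ that lies above a common floor $d$.*

(1) *Some forward convex combinations of the $X^n$ converge a.s. at every $t\in\mathbb D$.*

(2) *If $X^n_t\to F_t$ in probability for every $t\in\mathbb D$, there is $X\in\mathcal X$ with $F\preceq X$ on $\mathbb D$.*

**Proof.** Assertion (1) follows from Proposition 4.1(2), (F1) and a diagonal argument. We prove (2).

*Step 1: a maximal limit.* Call a sequence $(X^n)$ in $\mathcal S$ *feasible* if $X^n\ge d-\varepsilon_n$ for constants $\varepsilon_n\to0$. Let $\mathcal G$ be the set of limits, in probability at each $t\in\mathbb D$, of feasible sequences. It contains $F$, is closed for this convergence, and is bounded in probability at each $t$.

Start from $F^0=F$. Choose $F^{k+1}\succeq F^k$ in $\mathcal G$ such that $E[\arctan F^{k+1}_T]$ is within $2^{-k}$ of its supremum over all such elements. The increasing limit $G$ belongs to $\mathcal G$, satisfies $G\succeq F$, and is maximal in $\mathcal G$ for $\preceq$. We claim:

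$$\text{if } (X^n) \text{ is feasible, } C^n\in\mathcal I \text{ and } X^n_t-C^n_t\to G_t \text{ for all } t\in\mathbb D, \text{ then } C^n_T\to0. \tag{4.1}$$

The limits are in probability. If (4.1) fails, pass to a subsequence along which $X^n_t-C^n_t\to G_t$ a.s. on $\mathbb D$ and $E[C^n_T\wedge1]\ge\delta>0$. By (1), forward convex combinations of the $X^n$ converge to some $G'\in\mathcal G$. The same combinations of the $C^n$ converge to $G'-G$. So $G'\succeq G$, and $E[(G'_T-G_T)\wedge1]\ge\delta$ by concavity. This contradicts maximality.

Now take a feasible sequence converging to $G$, and replace each term by an element of $\mathcal X$ that dominates it for $\preceq$. By (4.1) the new sequence, denoted by $(X^n)$, still converges to $G$. We show that it is Cauchy in the semimartingale topology. Fix any indices $m_n\ge n$, and put $N^n=X^n-X^{m_n}$.

*Step 2: uniform convergence.* Let $\delta>0$ and $\sigma=\inf\{t:N^n_t>\delta\}$, with $\inf\emptyset=\infty$. Let $\tilde X^n\in\mathcal S$ follow $X^n$ up to $\sigma$ and $X^{m_n}$ afterwards. Put $C^n=N^n_\sigma1_{[\sigma,T]}\in\mathcal I$. At each time, $\tilde X^n-C^n$ equals $X^n$ or $X^{m_n}$. So $(\tilde X^n)$ is feasible, and (4.1) gives $P[\sigma\le T]\to0$. By symmetry, $\sup_t|N^n_t|\to0$ in probability.

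*Step 3: the martingale parts.* The sequence $(N^n)$ is bounded for the semimartingale topology. By Step 2,

$$[N^n]_T=(N^n_T)^2-2(N^n_-\cdot N^n)_T\to0\quad\text{in probability.}$$

Remove from $N^n$ its jumps of absolute size larger than $1$. Let $\bar N^n=M^n+B^n$ be the canonical decomposition of what remains, and set $\rho_n=\inf\{t:[\bar N^n]_t>1\}\wedge T$. Then $[\bar N^n]_{\rho_n}\le2$, so this variable tends to $0$ in $L^1$.

Since $\Delta B^n$ is the predictable projection of $\Delta\bar N^n$, Jensen's inequality gives $E[B^n]_{\rho_n}\le E[\bar N^n]_{\rho_n}$. Hence $E[M^n]_{\rho_n}\to0$. With probability tending to one, $\rho_n=T$ and $\bar N^n=N^n$. Therefore $R^n:=N^n-B^n\to0$ in the semimartingale topology.

*Step 4: the finite variation parts.* Let $\zeta^n$ be the indicator of a predictable set such that $\zeta^n\cdot B^n=(B^n)^\uparrow$. Then

$$\begin{aligned}\tilde X^n:=\zeta^n\cdot X^n+(1-\zeta^n)\cdot X^{m_n}&=X^{m_n}+\zeta^n\cdot R^n+(B^n)^\uparrow\\&=X^n-(1-\zeta^n)\cdot R^n+(B^n)^\downarrow.\end{aligned} \tag{4.2}$$

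Let $\sigma_n$ be the first time at which $|\zeta^n\cdot R^n|+|(1-\zeta^n)\cdot R^n|$ exceeds $\eta_n$. By Step 3 we can choose constants $\eta_n\downarrow0$ such that $P[\sigma_n\le T]\to0$. Before $\sigma_n$ we have $\tilde X^n\ge\max(X^n,X^{m_n})-\eta_n$.

Define $\hat X^n\in\mathcal S$ like $\tilde X^n$, with $\zeta^n_t$ replaced by $\zeta^n_{t\wedge\sigma_n}$. From $\sigma_n$ on, including the jump at $\sigma_n$, it follows just one of the processes $X^n$ and $X^{m_n}$. Thus $\hat X^n\ge\min(X^n,X^{m_n})-\eta_n$ on $[0,T]$, and $(\hat X^n)$ is feasible.

Since $\hat X^n=\tilde X^n$ on $\{\sigma_n=\infty\}$, (4.1) and (4.2) show that $(B^n)^\uparrow_T$ and $(B^n)^\downarrow_T$ tend to $0$ in probability. So $N^n\to0$ in the semimartingale topology.

The indices $m_n$ were arbitrary, so $(X^n)$ converges. Its limit equals $G$ on $\mathbb D$ and belongs to $\mathcal X-\mathcal I$ by (CP′). □

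**Corollary 4.2.** *Assume (NUPBR). If a sequence in $\mathcal S$ lies above a common floor and converges in probability, at each $t\in\mathbb D$, to a process $V$, then $V\in\mathcal S$. In particular, $V\in\mathcal S$ whenever $V^{\tau_k}\in\mathcal S$ along a localizing sequence.*

**Proof.** The first assertion follows from Proposition 4.2(2) and right-continuity. For the second, use the floor $\inf_{s\le t}V_s$. □

**Theorem 4.1.** (1) *Assume (NUPBR). For every floor $d$ and every $x$, the set $\mathcal C_+(x)$ is convex, closed and bounded in probability. If it is nonempty and $\{U^+(H):H\in\mathcal C_+(x)\}$ is uniformly integrable, then (2.2) has a solution.*

(2) *Conversely, let $d=0$ and $x>0$, and let $U$ be deterministic, finite and strictly increasing on $(0,\infty)$. If (2.2) has a solution and $J(x)$ is finite, then (NUPBR) holds.*

**Proof.** (1) Convexity follows from (PC), and boundedness from Proposition 4.1(2). Let $H_n\in\mathcal C_+(x)$ converge a.s. to $H$, with associated gains $X^n\ge d-x$. Proposition 4.2 gives $X\in\mathcal X$ with $x+X_T-d_T\ge H$ and $x+X\ge d$ on $\mathbb D$, hence on $[0,T]$. So $\mathcal C_+(x)$ is closed.

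Existence now follows as in Mnif and Pham (2001, Theorem 4.1). By (F1) and concavity, there is a maximizing sequence that converges a.s. Its limit is optimal, by upper semicontinuity, uniform integrability and Fatou's lemma.

(2) Let $\hat H$ be optimal. Suppose that $X^n\in\mathcal X$, $X^n\ge-1$ and $P[X^n_T>n]\ge2\delta>0$ for all $n$. Choose $M\ge x$ with $P[\hat H>M]\le\delta$, and put $\lambda=\min(1,x/2)$. For $\varepsilon\in(0,1)$,

$$H_n:=(1-\varepsilon)\hat H+\varepsilon(x+\lambda X^n_T)\in\mathcal C_+(x),\qquad H_n\ge H':=(1-\varepsilon)\hat H+\varepsilon x/2.$$

For large $n$, the event $\{H'\le M,\ H_n\ge M+1\}$ has probability at least $\delta$. Hence

$$J(x)\ge(1-\varepsilon)J(x)+\varepsilon U(x/2)+\delta\,\big(U(M+1)-U(M)\big).$$

This is false for small $\varepsilon$. □

## 5. The fundamental theorem

Let $\mathscr M^\infty$ be the set of probabilities equivalent to $P$ under which every element of $\mathcal S^\infty$ is a local supermartingale. Our main result is the following.

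**Theorem 5.1.** *Let $\mathcal X$ be a family of semimartingales on $[0,T]$, null at $0$ and locally bounded from below, which contains $0$ and satisfies (PC) and (CP′).*

(1) *(NUPBR) holds if and only if $\mathscr P_{\rm loc}\neq\emptyset$.*

(2) *The following are equivalent:*

- (a) *(NUPBR) and (NSA) hold.*
- (b) *$\mathscr P\ne\emptyset$.*
- (c) *For every $\varepsilon>0$ there are $X^0\in\mathcal X$, $Q\sim P$ and $A\in\mathcal I_p$, with $A_T\le\varepsilon$, such that $X-X^0-A$ is a local $Q$-supermartingale for every $X\in\mathcal X$.*

*In this case $\mathscr P$ is a dense subset of $\mathscr M^\infty$ for the total variation distance.*

(3) *(NUPBR) and (NA) hold if and only if, for every nonzero $f\in L^\infty_+$, there is $Q\in\mathscr P$ with $E^Q[A_T(Q)]<E^Q[f]$.*

The set $\mathscr P_{\rm loc}$ and its upper variation processes also determine the market.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, suppose that (NUPBR) holds. Let $V$ be a process that is locally bounded from below. Then $V=V_0+X-C$ for some $X\in\mathcal X$ and $C\in\mathcal I$ if and only if $Z(V-A(Z))$ is a local supermartingale for every $Z\in\mathscr P_{\rm loc}$.*

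Föllmer and Kramkov (1997, Theorem 3.1) prove this decomposition when $\mathscr P\neq\emptyset$, with $\mathscr P$ in place of $\mathscr P_{\rm loc}$. Stricker and Yan (1998) obtain it with local martingale densities for unconstrained stochastic integrals.

**Remark 5.1.** If $\mathcal X$ is a cone, then $\mathcal S^\infty=\mathcal S$ and all upper variation processes vanish. Parts (2) and (3) then reduce to the classical theorem on separating measures. For finitely many unconstrained, locally bounded assets, part (1) is the known theorem on local martingale deflators. It extends that theorem to every cone satisfying our assumptions, whatever the number of assets.

**Remark 5.2.** In the setting of Remark 2.2, hypothesis (H0) holds for some benchmark if and only if (NUPBR) and (NSA) hold for some benchmark. One direction is (b)⇒(a). For the other, replace $\tilde X^0$ by $\tilde X^0+X^0$, with $X^0$ as in (c). If $\tilde X-\tilde X^0-X^0$ is locally bounded from below, then so is $\tilde X-\tilde X^0$, and (c) applies to it. Mnif and Pham also impose an integrability condition (H1) on the benchmark, which we neither use nor derive.

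The change of benchmark is needed. In (3.1), take $h_t(z)=e_t\ge0$, where $\int_0^Te_t\,dt$ is finite but not integrable. Then $\mathscr P=\{P\}$ and $A(P)=\int e\,dt$.

**Remark 5.3.** For compact constraints in Section 3.1, (NUPBR) alone is equivalent to (1.2). In Section 3.2, (NUPBR) is equivalent to the integral test (3.2). So is (1.2), provided that $h_t(z)/|z|\to-\infty$.

For instance, let $m=1$ and $h_t(z)=z/R_t$, where $dR=dt/R+dW$ and $R_0=1$. The only element of $\mathscr P_{\rm loc}$ is the strict local martingale $1/R$, so $\mathscr P=\emptyset$. Any finite position limit $|z_t|\le k_t$, however large, makes $\mathscr P$ nonempty. For $k_t=1/(T-t)$, $t<T$, we have $P\in\mathscr M^\infty\setminus\mathscr P$, because $h^*(0)=k/R$ is not integrable in time. Thus density cannot be improved to equality in part (2).

**Remark 5.4.** Suppose that $\mathcal X$ satisfies (PC) but not (CP′). Let $\hat{\mathcal X}$ be the smallest family containing $\mathcal X$ that is stable under predictable mixing and under the limits in (CP′). Both operations preserve (2.1), by (6.1) below and Fatou's lemma. So $\mathcal X$ and $\hat{\mathcal X}$ have the same dual sets, and Theorem 5.1 applied to $\hat{\mathcal X}$ decides whether they are empty.

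## 6. Proofs of Theorems 5.1 and 5.2

The proofs rest on four lemmas. Let $Z=\mathcal E(L)$ be a strictly positive local martingale. Let $X$ be a semimartingale and $A$ a predictable process of finite variation, both null at $0$. Integration by parts gives

$$Z(X-A)=Z_-\cdot\big(X+[L,X]-A\big)+(X-A)_-\cdot Z-[Z,A].$$

The last two terms are local martingales (Jacod and Shiryaev, 2003, I.4.49). Hence

$$Z(X-A)\text{ is a local supermartingale}\iff X+[L,X]-A\text{ is a local supermartingale}, \tag{6.1}$$

and likewise for local martingales.

When $X+[L,X]$ is special, we call its predictable finite variation part the *drift* of $X$ under $Z$, and denote it by $\Lambda(X)$. It is linear in $X$, and $\Lambda(\zeta\cdot X)=\zeta\cdot\Lambda(X)$ for bounded predictable $\zeta$. If $Z$ is the density process of $Q$, then $\Lambda(X)$ is the compensator of $X$ under $Q$.

The first lemma is essentially Lemma 2.1 of Föllmer and Kramkov (1997).

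**Lemma 6.1.** *We have $Z\in\mathscr P_{\rm loc}$ if and only if every $X\in\mathcal S$ has a drift and the terminal values of the nondecreasing drifts are bounded in probability. In this case $A(Z)$ exists, and it is the uniform limit of a $\preceq$-increasing sequence of nondecreasing drifts $\Lambda(X^n)$, $X^n\in\mathcal S$.*

**Proof.** Necessity follows from (6.1) and Remark 2.1. For sufficiency, let $X,X'\in\mathcal S$. Follow $X$ on a predictable set that carries the positive variation of $\Lambda(X)-\Lambda(X')$ and none of its negative variation, and follow $X'$ elsewhere. This gives an element of $\mathcal S$ with drift

$$\Lambda(X')+(\Lambda(X)-\Lambda(X'))^\uparrow,$$

which dominates both drifts for $\preceq$.

So we can choose nondecreasing drifts $A^n$, increasing for $\preceq$, such that $E[\arctan A^n_T]$ tends to its supremum over all nondecreasing drifts. They converge uniformly to some $A\in\mathcal I_p$.

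For $X\in\mathcal S$, the nondecreasing drift $A^n+(\Lambda(X)-A^n)^\uparrow$ has terminal value at least $A^n_T+(\Lambda(X)-A)^\uparrow_T$. By the choice of the $A^n$, it follows that $(\Lambda(X)-A)^\uparrow=0$. Thus $A$ satisfies (2.1). Any other process satisfying (2.1) dominates each $A^n$ for $\preceq$, and hence dominates $A$. □

For a predictable set $I$, put $\mathcal S_I=\{1_I\cdot X:X\in\mathcal S\}$. Under (NUPBR), Corollary 4.2 shows that the families $\mathcal S_I$ and $\mathcal S^\infty$ satisfy our standing assumptions. They also satisfy (NUPBR). We may therefore apply our results to them in place of $\mathcal X$.

**Lemma 6.2.** *Let $(I_k)$ be a finite predictable partition of $(0,T]$, or let $I_k=(\tau_{k-1},\tau_k]$ for a localizing sequence. For each $k$, let $\mathcal E(L^k)$ belong to the set $\mathscr P_{\rm loc}$ of the family $\mathcal S_{I_k}$, with upper variation process $A^k$. Then $Z=\mathcal E(\sum_k1_{I_k}\cdot L^k)$ belongs to $\mathscr P_{\rm loc}$, and $1_{I_k}\cdot A(Z)\preceq A^k$.*

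**Proof.** The process $L=\sum_k1_{I_k}\cdot L^k$ is a local martingale with $\Delta L>-1$, and $A=\sum_k1_{I_k}\cdot A^k$ belongs to $\mathcal I_p$. For $X\in\mathcal X$ and $X^k=1_{I_k}\cdot X$,

$$X+[L,X]-A=\sum_k1_{I_k}\cdot\big(X^k+[L^k,X^k]-A^k\big).$$

This is a local supermartingale. By (6.1), $Z\in\mathscr P_{\rm loc}$ and $A(Z)\preceq A$. □

We say that a family has a *credit bound* $\kappa\in[0,\infty)$ if, for each of its elements $X$ that is bounded from below by a constant, and each $b\ge0$,

$$X_T\ge-b\ \Longrightarrow\ X\ge-b-\kappa.$$

The next lemma is the key to the local theory. It replaces the no-arbitrage condition, which may fail on every time interval.

**Lemma 6.3.** (1) *Under (NUPBR), there is a localizing sequence $(\tau_k)$ such that each $\mathcal S_{(0,\tau_k]}$ has a credit bound.*

(2) *Under (NA), $\mathcal X$ has the credit bound $0$.*

**Proof.** (1) Let $Y$ be as in Proposition 4.1. Since $Y$ and $Y_-$ are strictly positive, $Y=MD$, where $M$ is a strictly positive local martingale and $D$ is predictable, nonincreasing and strictly positive, with $D_0=1$ (Jacod and Shiryaev, 2003, II.8.21). Choose $(\tau_k)$ such that $M^{\tau_k}$ is a martingale and $D_{\tau_k}\ge c_k$ for a constant $c_k>0$. Fix $k$ and drop the index. For every stopping time $\sigma\le\tau$,

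$$E[Y_\tau\mid\mathcal F_\sigma]\ge cM_\sigma\ge cY_\sigma. \tag{6.2}$$

Let $X\in\mathcal S_{(0,\tau]}$ be bounded from below, with $X_\tau=X_T\ge-b$. Let $a$ be the smallest constant such that $X\ge-a$. We may assume that $a>b$. Put $\sigma=\inf\{t:X_t\le1-a\}\wedge\tau$. By the choice of $a$, the event $\{X_\sigma\le1-a\}$ has positive probability. On this event, Proposition 4.1(1) and (6.2) give

$$2Y_\sigma\ge Y_\sigma(1+a+X_\sigma)\ge E[Y_\tau(1+a+X_\tau)\mid\mathcal F_\sigma]\ge c\,(1+a-b)\,Y_\sigma.$$

So $a\le b+2/c$.

(2) Let $X\in\mathcal X$ be bounded from below, with $X_T\ge-b$. If $\Gamma=\{X_t<-b\}$ had positive probability, then $1_{\Gamma\times(t,T]}\cdot X\in\mathcal S$ would be an arbitrage. □

Define

$$\mathcal C=\{f\in L^\infty: f\le X_T\text{ for some }X\in\mathcal X\text{ bounded from below}\},\qquad \alpha(q)=\sup_{f\in\mathcal C}E[qf],\quad q\in L^1.$$

The function $\alpha$ is sublinear and nonnegative. We write $\alpha(Q)=\alpha(dQ/dP)$, and let $\mathcal Q$ be the set of probabilities $Q\sim P$ with $\alpha(Q)<\infty$.

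**Lemma 6.4.** *Suppose that $\mathcal X$ satisfies (NUPBR) and has a credit bound $\kappa$. Then:*

(1) *$\mathcal Q\ne\emptyset$, and $\mathcal C=\{f\in L^\infty:E^Q[f]\le\alpha(Q)\text{ for all }Q\in\mathcal Q\}$.*

(2) *$\mathcal Q\subset\mathscr P$, and $E^Q[A_T(Q)]=\alpha(Q)$ for $Q\in\mathcal Q$.*

(3) *Every element of $\mathscr M^\infty$ is a limit in total variation of elements of $\mathcal Q$.*

**Proof.** (1) Let $f_n\in\mathcal C$, with $|f_n|\le b$ and $f_n\to f$ a.s. The associated gains stay above $-b-\kappa$, so $f\in\mathcal C$ by Proposition 4.2. By the Krein–Šmulian theorem, the convex set $\mathcal C$ is weak\* closed.

Let $\mathcal B=\{q\in L^1:\alpha(q)<\infty\}$. This is a convex cone, contained in $L^1_+$ because $-L^\infty_+\subset\mathcal C$.

Let $P[\Gamma]>0$. Gains that are bounded from below and hedge $n1_\Gamma$ stay above $-\kappa$. By Proposition 4.1(2), $n1_\Gamma\notin\mathcal C$ for large $n$. The Hahn–Banach theorem then gives $q\in\mathcal B$ with $E[q1_\Gamma]>0$.

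Any countable subset of $\mathcal B$ has a weighted sum, with strictly positive weights, that lies in $\mathcal B$. So some $q_0\in\mathcal B$ maximizes $P[q_0>0]$, and the previous paragraph shows that $q_0>0$ a.s. This is the exhaustion argument of Yan (1980).

If $f\notin\mathcal C$, separation gives $q\in\mathcal B$ with $\alpha(q)<E[qf]$. The inequality persists for $q+\varepsilon q_0$ when $\varepsilon>0$ is small. Normalizing proves (1).

(2) Let $Q\in\mathcal Q$. By monotone convergence, $E^Q[X_T]\le\alpha(Q)$ for every $X\in\mathcal S$ bounded from below.

Now let $X\in\mathcal S$ be arbitrary. Along a localizing sequence of times $\sigma$, the process $X^\sigma$ is bounded from below and $X$ is bounded on $[0,\sigma)$. Then $\sup_t|X^\sigma_t|$ is $Q$-integrable, so $X$ is special under $Q$. After further localization,

$$E^Q[\Lambda(X)_\sigma]=E^Q[X_\sigma]\le\alpha(Q).$$

If $\Lambda(X)$ is nondecreasing, this gives $E^Q[\Lambda(X)_T]\le\alpha(Q)$. By Lemma 6.1, $Q\in\mathscr P$ and $E^Q[A_T(Q)]\le\alpha(Q)$.

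Conversely, if $X\in\mathcal X$ is bounded from below, then $X-A(Q)$ is a local $Q$-supermartingale with an integrable lower bound. So it is a supermartingale, and $\alpha(Q)\le E^Q[A_T(Q)]$.

(3) Let $P'\in\mathscr M^\infty$. It suffices to show that $dP'/dP$ lies in the $L^1$-closure of $\mathcal B$, for we can then add a small multiple of $q_0$ and normalize. Suppose that it does not. Then there is $f\in L^\infty$ with

$$E^{P'}[f]>0,\qquad E[qf]\le0\quad\text{for all }q\in\mathcal B.$$

By (1), $nf\in\mathcal C$ for every $n$. So there are $X^n\in\mathcal X$ with $X^n_T/n\ge f$ and $X^n/n\ge-a$, where $a=\|f\|_\infty+\kappa$. By Proposition 4.2(1), some forward convex combinations $\bar X^n$ of the $X^n/n$ converge on $\mathbb D$ to a family $F\ge-a$ with $F_T\ge f$.

Fix $\lambda>0$. Since $\mathcal S$ is convex and contains $0$, we have $\lambda\bar X^n\in\mathcal S$ for $n\ge\lambda$. Proposition 4.2(2) gives $X^{(\lambda)}\in\mathcal X$ with $\lambda F\preceq X^{(\lambda)}$ on $\mathbb D$.

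Hence the right limits $\bar F_t=\lim_{s\downarrow t,\,s\in\mathbb D}F_s$, with $\bar F_T=F_T$, define an adapted càdlàg process, and $\bar F_0\le0$. The process $V=\bar F-\bar F_0$ does not depend on $\lambda$, and $\lambda V\preceq X^{(\lambda)}$ for every $\lambda$. So $V\in\mathcal S^\infty$, $V\ge-a$ and $V_T\ge f$. Then $V$ is a $P'$-supermartingale, and $E^{P'}[f]\le0$. This is a contradiction. □

**Proof of Theorem 5.1.** (1) Let $Z\in\mathscr P_{\rm loc}$, and let $\tau$ be a stopping time with $A_\tau(Z)\le c$ for a constant $c$. If $X\in\mathcal X$ and $X\ge-1$, then $Z(1+c+X-A(Z))$, stopped at $\tau$, is a nonnegative local supermartingale. Hence

$$E[Z_T(1+X_T)1_{\{\tau=T\}}]\le1+c.$$

Since $P[\tau=T]$ can be made arbitrarily close to $1$, (NUPBR) holds.

Conversely, assume (NUPBR). Let $(\tau_k)$ be as in Lemma 6.3, and put $I_k=(\tau_{k-1},\tau_k]$. Lemma 6.4 applies to the family $\mathcal S_{I_k}$; call $\mathcal Q_k$ its set $\mathcal Q$. Choose any $Q^k\in\mathcal Q_k$, with density process $Z^k$. Lemma 6.2 gives $Z\in\mathscr P_{\rm loc}$. For later use, note that

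$$Z_{\tau_k}=Z_{\tau_{k-1}}\,\frac{Z^k_{\tau_k}}{Z^k_{\tau_{k-1}}},\qquad E[Z_{\tau_k}]=1. \tag{6.3}$$

(2) (b)⇒(a). Let $Q\in\mathscr P$. Part (1) gives (NUPBR). If $V\in\mathcal S^\infty$, then $n\Lambda(V)\preceq A(Q)$ for every $n$, so $\Lambda(V)$ is nonincreasing. Thus $\mathscr P\subset\mathscr M^\infty$. An element of $\mathcal S^\infty$ that is bounded from below is therefore a $Q$-supermartingale, and cannot be an arbitrage.

(a)⇒(b), and density. By Lemma 6.3(2), the family $\mathcal S^\infty$ has a credit bound. Lemma 6.4 gives an equivalent probability under which this family has an upper variation process. That process vanishes, because $\mathcal S^\infty$ is a cone. So $\mathscr M^\infty\neq\emptyset$.

Fix $P'\in\mathscr M^\infty$ and $\varepsilon>0$. The hypotheses, and the set of probabilities $\mathscr P$, are invariant under equivalent changes of measure. We may therefore assume that $P=P'$.

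We repeat the construction of part (1), now choosing the $Q^k$ successively. The scalable gains of the family $\mathcal S_{I_k}$ belong to $\mathcal S^\infty$. By Lemma 6.4(3), $P$ lies in the closure of every $\mathcal Q_k$.

Suppose that $Q^1,\dots,Q^{k-1}$ have been chosen, which fixes $Z_{\tau_{k-1}}$. As $Q^k$ tends to $P$ in $\mathcal Q_k$, both $Z^k_{\tau_k}$ and $Z^k_{\tau_{k-1}}$ tend to $1$ in $L^1$. By (6.3), $Z_{\tau_k}$ tends to $Z_{\tau_{k-1}}$ in probability. Both variables are positive and have mean one, so the convergence holds in $L^1$. We can thus choose $Q^k$ with

$$E|Z_{\tau_k}-Z_{\tau_{k-1}}|\le\varepsilon2^{-k}.$$

The sequence $(Z_{\tau_k})$ then converges in $L^1$. Its limit is $Z_T>0$, because almost surely $\tau_k=T$ for large $k$. Hence $E[Z_T]=1$ and $E|Z_T-1|\le\varepsilon$. So $Z$ is a martingale, and defines an element of $\mathscr P$ within distance $\varepsilon$ of $P'$.

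(b)⇒(c). Let $Q\in\mathscr P$, and take $X^n\in\mathcal S$ as in Lemma 6.1. The processes $C^n=A(Q)-\Lambda(X^n)$ belong to $\mathcal I_p$, and $C^n_T\to0$ a.s. Passing to a subsequence, we may assume that $P[C^n_T\ge\varepsilon2^{-n}]\le2^{-n}$.

The time $\inf\{t:C^n_t\ge\varepsilon2^{-n}\}$ is predictable and strictly positive. From an announcing sequence we obtain a stopping time $\sigma_n\le T$ with

$$C^n_{\sigma_n}\le\varepsilon2^{-n},\qquad P[\sigma_n<T]\le2^{1-n}.$$

The times $\rho_n=\max_{j\le n}\sigma_j$ form a localizing sequence. By Corollary 4.2, the process $V=\sum_n1_{(\rho_{n-1},\rho_n]}\cdot X^n$ belongs to $\mathcal S$. Since $(\rho_{n-1},\rho_n]\subset[0,\sigma_n]$, the process

$$A:=A(Q)-\Lambda(V)=\sum_n1_{(\rho_{n-1},\rho_n]}\cdot C^n$$

belongs to $\mathcal I_p$ and satisfies $A_T\le\varepsilon$. Take $X^0\in\mathcal X$ with $X^0\succeq V$. For every $X\in\mathcal X$ we have $\Lambda(X-X^0)\preceq A(Q)-\Lambda(V)=A$, which is (c).

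(c)⇒(b). Taking $X=0$ shows that $X^0$ is special under $Q$. So every $X\in\mathcal X$ is special under $Q$, with $\Lambda(X)\preceq A+\Lambda(X^0)^\uparrow$.

(3) Assume (NUPBR) and (NA). By Lemma 6.3(2), Lemma 6.4 applies to $\mathcal X$. A nonzero $f\in L^\infty_+$ does not belong to $\mathcal C$, so parts (1) and (2) of that lemma give the required $Q$.

Conversely, the stated property implies $\mathscr P\ne\emptyset$, and hence (NUPBR). Suppose that $X\in\mathcal X$ is an arbitrage, and take the probability $Q$ associated with $f=X_T\wedge1$. Then $A_T(Q)$ is $Q$-integrable and $X-A(Q)$ is a $Q$-supermartingale. So $E^Q[f]\le E^Q[A_T(Q)]$, a contradiction. □

**Proof of Theorem 5.2.** We may assume that $V_0=0$. Necessity is Remark 2.1. For sufficiency, fix some $Z^0\in\mathscr P_{\rm loc}$, which exists by Theorem 5.1. The hypothesis applied to $Z^0$ shows that $V$ is a semimartingale.

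By Corollary 4.2, it is enough to prove that $V^\tau\in\mathcal S$ along a localizing sequence. By Lemma 6.3, we may therefore fix $\tau$ and constants $b,\kappa\ge0$ such that

- $\mathcal S_{(0,\tau]}$ has the credit bound $\kappa$;
- $V\ge-b$ on $[0,\tau]$ and $V\le b$ on $[0,\tau)$.

Let $s<t$ and $I=(s\wedge\tau,t\wedge\tau]$, so that $1_I\cdot V\ge-2b$. Apply Lemma 6.4 to the family $\mathcal S_I$. Let $Q$ belong to its set $\mathcal Q$, with upper variation process $A'$ for this family. By Lemma 6.2, pasting the density of $Q$ on $I$ with $Z^0$ outside $I$ gives $Z\in\mathscr P_{\rm loc}$ with $1_I\cdot A(Z)\preceq A'$.

By the hypothesis and (6.1), $1_I\cdot V-A'$ is a local $Q$-supermartingale. It has an integrable lower bound, so

$$E^Q[V^\tau_t-V^\tau_s]\le E^Q[A'_T]=\alpha(Q).$$

By Lemma 6.4(1), for every $n$ there is an element of $\mathcal S_I$, bounded from below, whose terminal value dominates $(V^\tau_t-V^\tau_s)\wedge n$.

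For $n\ge2b$, add up these hedges over the intervals of the $n$th dyadic partition of $[0,T]$. We obtain $X^n\in\mathcal S_{(0,\tau]}$, bounded from below. Only the increment that contains $\tau$ can be truncated, so $X^n_T\ge\min(V_\tau,n-b)\ge-b$. The credit bound gives $X^n\ge-b-\kappa$.

Almost surely, no increment is truncated when $n$ is large. Hence, for $s<t$ in $\mathbb D$,

$$X^n_t-X^n_s\ge V^\tau_t-V^\tau_s\quad\text{for all large } n.$$

By Proposition 4.2, forward convex combinations of the $X^n$ converge on $\mathbb D$ to some $F\succeq V^\tau$, and there is $X\in\mathcal X$ with $X\succeq F$. By right-continuity, $X-V^\tau\in\mathcal I$. Thus $V^\tau\in\mathcal S$. □
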